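# How Much Independence Does Implicit Gossiping Need in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAWE (Xiang et al., 2024) copes with unknown client availability by scaling up a client's update after an absence and by averaging stale models. Under independent availability, its expected squared gradient norm, averaged over $T$ rounds, is $O(T^{-1/2})$. Its authors conjecture that independence is only a convenience of the proof. We refute this conjecture and determine how much independence across rounds is needed.

Fix all problem parameters, with nonzero gradient noise and availability probabilities at least some $\delta\le1/2$. If every $k\ge2$ rounds are independent, the worst-case error of the best-tuned FedAWE is of order $1/(k\log T)+1/\sqrt T$. It is of order $1/\log T$ under polynomial mixing of any degree, and $T^{-\min\{b,1/2\}}$ under mixing at rate $e^{-n^b}$. The lower bounds cover every deterministic, nonnegative scaling rule that is common to the clients and uses only a client's own availability history, with local learning rates in the usual range.

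These rates concern expectations. We also give a backoff process on which FedAWE, with its standard step size, diverges with probability tending to one. Finally, we show that a clock which the server can pause restores linear speedup for large $T$ under four-wise independence.

## 1 Introduction

Clients in cross-device federated learning come and go, and the server rarely knows their availability statistics. Xiang, Ioannidis, Yeh, Joe-Wong and Su [1] address this with two lightweight devices. In *adaptive innovation echoing*, a client multiplies its update by the time since it last participated. In *implicit gossiping*, a returning client computes on the model it already holds, and the server averages the resulting models. Their algorithm, FedAWE, converges at rate $O(T^{-1/2})$ on non-convex objectives with possibly unbounded gradients.

The proof assumes that availability is independent across clients and rounds. Retry timers and power-saving modes violate this assumption. The authors conjecture that it is needed only for the analysis [1, Section 3]. They repeat the conjecture in the 2026 journal version, which extends the algorithm to FedSWE [2, Remark 1].

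The table gives our answer. The error is the quantity bounded in [1], with step sizes tuned to the class of availability laws. The gradient noise is nonzero, and all parameters other than $T$ and $k$ are fixed as in Corollary 1.

| Dependence across rounds | Worst-case error of tuned FedAWE | Rate $T^{-1/2}$ survives |
|---|---|---|
| every $k$ rounds independent, $2\le k\le T$ | $\Theta\big(\frac1{k\log T}+\frac1{\sqrt T}\big)$ | iff $k=\Omega(\sqrt T/\log T)$ |
| mixing coefficients $\le n^{-b}$ | $\Theta\big(\frac1{\log T}\big)$ | for no $b$ |
| mixing coefficients $\le e^{-n^b}$ | $\Theta\big(T^{-\min\{b,1/2\}}\big)$ | iff $b\ge1/2$ |

**Contributions.**

- In Section 4, we show that one client using exponential backoff makes FedAWE and FedSWE diverge on a shared quadratic at step sizes of order $T^{-1/2}$.
- In the same section, we prove the dependence terms of the table for all *local echo methods* (Definition 1), on identical and noiseless clients. Hence capping the echo or changing the step-size schedule does not help.
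- In Section 5, we modify FedAWE so that it echoes on a clock that the server can pause. This takes $O(1)$ extra integers per client.
- In Section 6, we prove the matching upper bounds for FedAWE. We also show that the modified algorithm has linear speedup for large $T$ when $k\ge4$.

## 2 Related Work

**Echoing and implicit gossiping.** Implicit gossiping comes from [3] and is combined with echoing in [1]. The journal version [2] adds a moving average at the server and allows some availability probabilities to vanish. It retains independence. We know of no earlier convergence theorem or lower bound for FedAWE or FedSWE under temporal dependence.

**Correlated availability.** Other algorithms have been analyzed under Markov availability [4], mixing or ergodic participation [5], periodic participation [6], and deterministic restrictions on absences [7]. They send the current model to a client before it computes. Our lower bound exploits the averaging of stale models, so it does not conflict with these results.

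**Techniques.** Building a hard function around a prescribed trajectory is an established method [8], and our one-dimensional slow instance is of the type used in [9]. Rare events are known to destroy moment convergence of Euler schemes [10]. We use the $k$-wise independent construction of [11], a Cantor-type splitting as in [12], a cut argument from [13], and the auxiliary sequence of [1]. Waiting in order to bound staleness is familiar from stale synchronous training [14]. The new ingredients are a non-convex function on which each stale average doubles the gradient, and a bound for FedAWE on every schedule that charges exponentially only for long outages.

## 3 Problem Formulation

A server and $m\ge2$ clients minimize $F=\frac1m\sum_iF_i$ over $\mathbb R^d$ from a common point $x^0$. The dimension is arbitrary. Assumptions 1–3 are the regularity conditions of [1].

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(x^0)-F^\star\le\Delta$, where $F^\star=\inf F$.

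**Assumption 2.** Stochastic gradients are unbiased with variance at most $\sigma^2$. The samples are independent of each other and of availability.

**Assumption 3.** For all $x$, $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$.

**Availability.** Let $\mathcal A^t$ be the active set in round $t\in\{0,\dots,T-1\}$. We call $\mathcal A=(\mathcal A^t)_t$ the *schedule*. Let $\tau_i(t)$ be the last round before $t$ in which $i$ was active, or $-1$ if there is none.

The mixing coefficient $\alpha(n)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, events $E$ determined by the rounds up to $t$, and events $E'$ determined by the rounds from $t+n$ on.

We study three classes of laws. In all three, the events $\{i\in\mathcal A^t\}$ of a single round are independent and have probability at least $\delta$. For $b>0$:

- $\mathsf{Ind}(k)$: any $k$ of the sets $\mathcal A^t$ are mutually independent.
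- $\mathsf{Poly}(b)$: $\alpha(n)\le n^{-b}$ for all $n\ge1$.
- $\mathsf{Exp}(b)$: $\alpha(n)\le e^{-n^b}$ for all $n\ge1$.

The model of [1] is $\mathsf{Ind}(T)$.

**Definition 1 (Local echo method).** In round $t$, an active client runs $s$ SGD steps from its own model $x_i^t$, with learning rate $\eta_l\le1/(sL)$. Let $g_i^t$ be the mean of the $s$ stochastic gradients. The server computes

$$x^{t+1}=\frac{\sum_{i\in\mathcal A^t}(x_i^t-a_i^tg_i^t)+\kappa x^t}{|\mathcal A^t|+\kappa},$$

where $\kappa\ge0$. The active clients adopt $x^{t+1}$, and the others keep their models. Nothing changes in an empty round. The multiplier $a_i^t\ge0$ is a deterministic function, common to all clients, of $t$ and the client's own availability history. It may depend on $T$, the problem parameters and the class of laws.

FedSWE is the choice $a_i^t=\gamma(t-\tau_i(t))$, where $\gamma=\eta_l\eta_gs$ and $\eta_g$ is the global learning rate. FedAWE also sets $\kappa=0$. As in [1], we put $\bar x^t=\frac1m\sum_ix_i^t$ and measure

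$$R_T=\frac1T\sum_{t=0}^{T-1}\|\nabla F(\bar x^t)\|^2,\qquad \mathcal E_T=\mathbb E R_T.$$

The *fixed parameters* are $m,s,L,\Delta,\sigma,\beta,\zeta,\delta,b$. The symbol $\lesssim$ hides universal constants only.

## 4 Dependence May Lead to Divergence

### 4.1 Exponential backoff

**Example 1.** All clients have $F_i(x)=x^2/2$ on $\mathbb R$, with $s=1$ and Gaussian gradient noise of variance $\sigma^2>0$. Clients $1,\dots,m-1$ are always active. Client $m$ goes through independent episodes. In an episode of depth $V$ it participates after successive gaps of $1,2,4,\dots,2^V$ rounds, where $\mathbb P(V\ge r)=2^{-(1+b)r}$.

**Proposition 1.** In Example 1, the availability probabilities are bounded away from zero. Client $m$ misses any given $n$ consecutive rounds with probability $O(n^{-b})$. Run FedAWE, or FedSWE with fixed $\kappa$, with $\gamma=\gamma_0/\sqrt T$ for a fixed $\gamma_0>0$. Then, for some $c>0$ independent of $T$:

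1. for every $b>0$, $\mathcal E_T\ge T^{c\log T}$ for all large $T$;
2. if $b<1$, then $\mathbb P(R_T\ge T^{c\log T})\to1$.

For $b>2$ the staleness $t-\tau_m(t)$ has a bounded second moment, as it does in [1, Lemma 2]. Bounded staleness moments therefore cannot replace independence. On the same instance, FedAvg over the active clients is ordinary SGD and has error $O(T^{-1/2})$.

### 4.2 A lower bound for every local echo method

Example 1 relies on large multipliers, which suggests capping them. The next theorem rules out this remedy.

**Theorem 1 (Lower bound).** Let $T\ge2$ and $\delta\le1/2$. Fix a local echo method and one of the three classes. There are a law in the class and an instance with identical objectives and exact gradients, satisfying Assumption 1, such that

$$\mathcal E_T\gtrsim\frac{L\Delta}{(m+\kappa)^2\Lambda},\qquad
\Lambda=\begin{cases}k\log T&\text{for }\mathsf{Ind}(k),\\(1+b)\log T&\text{for }\mathsf{Poly}(b),\\T^b+\log T&\text{for }\mathsf{Exp}(b).\end{cases}$$

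Under this law, clients $1,\dots,m-1$ are always active.

The proof is in Appendix C. While client $m$ is away, the others descend along a path that shifts sideways. Averaging with the stale client puts everyone off that path, whatever multiplier it uses. At the landing point we place a new slope with twice the gradient.

If the method takes enough steps to repeat this $N$ times, its squared gradient reaches $4^N$ on one schedule. Each class can give that schedule probability $e^{-O(\Lambda)}$. The method must therefore keep $N=O(\Lambda)$, and then it is too slow under full availability.

## 5 FedAWE with a Paused Clock

In Theorem 1, a client that is always active cannot tell that another has fallen behind. We let the server supply this information.

Two clients *meet* when they are active in the same round. Divide time greedily into *sweeps*: a sweep ends once the graph of meetings since its start is connected. An *epoch* consists of $m^3$ consecutive sweeps. Write $I_e=[t_e,t_{e+1})$ for epoch $e\ge0$. The last epoch may be incomplete.

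**Algorithm 1** (parameter $K\ge m$).

1. A round is a *tick* if it is among the first $K$ rounds of its epoch. Let $\theta_t$ count the ticks up to and including round $t$, with $\theta_{-1}=0$.
2. At the start of round $t$, the server sends $\theta_t$ to the active clients.
3. Perform the round of Definition 1 with $\kappa=0$ and
$$a_i^t=\gamma w_i^t,\qquad w_i^t=\theta_t-\theta_{\tau_i(t)}.$$
4. Output $\hat x=\bar x^t$ for a uniformly random tick $t$.

For $K=\infty$ this is FedAWE. Each client stores its last clock value, and the server detects sweeps with a union–find structure.

**Lemma 1 (Mixing in an epoch).** Let $W^t$ be the matrix that averages the coordinates in $\mathcal A^t$ and fixes the others. In a complete epoch every client is active at least once, and $\|y\prod_{t\in I_e}W^t\|\le\frac12\|y\|$ for every row vector $y$ with zero sum.

## 6 Convergence Analysis

Throughout this section Assumptions 1–3 hold, $\eta_g\ge1$ and $\gamma\le1/(4L)$. Proofs are in Appendices D–F.

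### 6.1 Auxiliary sequence

In this subsection we rescale so that $L=1$ and condition on the schedule. Put $\bar\sigma^2=\sigma^2/s$. Adapting [1, Definition 1] to the clock, define

$$z_i^t=x_i^t-\gamma(\theta_{t-1}-\theta_{\tau_i(t)})\nabla F_i(x_i^t).$$

Let $X^t$ and $Z^t$ have columns $x_i^t$ and $z_i^t$. Write $\|Y\|_m=\|Y\|_{\rm F}/\sqrt m$, and identify a vector with the matrix whose columns all equal it. For epoch $e$, set

$$
\begin{aligned}
z_e&=\frac1m\sum_iz_i^{t_e},& D_e&=\|Z^{t_e}-z_e\|_m+\|X^{t_e}-Z^{t_e}\|_m,\\
v_e&=\gamma\min\{|I_e|,K\},& G_e^2&=(1+\beta^2)\|\nabla F(z_e)\|^2+\zeta^2+\bar\sigma^2,\\
u_e&=v_{e-1}+v_e,& \nu_e&=\frac{\gamma^2\bar\sigma^2}{m^2}\sum_{t\in I_e}\sum_{i\in\mathcal A^t}(w_i^t)^2.
\end{aligned}
$$

Here $v_{-1}=0$, and we set $D_{e+1}=0$ if $e$ is the last epoch. Let $\mathbb E_e$ condition also on the samples before round $t_e$. Finally, let

$$P_e=\frac\gamma8\sum_{\text{ticks }t\in I_e}\|\nabla F(\bar x^t)\|^2,\qquad r_e^2=\max_{t_e\le t\le t_{e+1}}\mathbb E_e\|X^t-z_e\|_m^2.$$

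**Lemma 2 (Descent lemma).** If $u_e\le1/60$, then for a universal constant $C$,

$$\mathbb E_e[F(z_{e+1})+P_e]\le F(z_e)-\frac{v_e}4\|\nabla F(z_e)\|^2+Cv_e(D_e^2+u_e^2G_e^2)+2\nu_e,\tag{1}$$

$$\mathbb E_eD_{e+1}^2\le\tfrac12D_e^2+C(v_e^2G_e^2+u_e^2\bar\sigma^2).\tag{2}$$

For every value of $u_e$,

$$G_e+r_e\le3\sqrt m\,(G_e+D_e)\,e^{2u_e}.\tag{3}$$

**Proposition 2 (FedAWE on an arbitrary schedule).** There are $c_1,C>0$, depending only on the fixed parameters, with the following property. Let $B$ be the total length of the epochs longer than $c_1/\gamma$. Then FedAWE satisfies

$$\mathbb E[R_T\mid\mathcal A]\le\frac C{\gamma T}\Big(1+\min\Big\{\gamma T,\ \gamma^2\sum_e|I_e|^2\Big\}\Big)e^{C\gamma B}.\tag{4}$$

### 6.2 Outage statistics

Let $q(n)$ be the largest probability that a given pair of clients meets in none of $n$ given rounds. Let $q_0(n)\le q(n)$ be the same quantity for consecutive rounds, with $q_0(0)=q(0)=1$. Write $\lambda(t)$ for the length of the epoch containing $t$, and $\bar\tau=\max_{i,t}\mathbb E[t-\tau_i(t)]$.

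**Lemma 3.** The following hold for $1\le n\le T$, with $A,c>0$ depending only on $\delta$ and $b$.

1. In $\mathsf{Ind}(k)$, $q(n)\le(j/(\delta^4n))^j$ for all integers $1\le j\le k/2$. If $k\ge4$, then $\bar\tau\le5/\delta$.
2. In $\mathsf{Poly}(b)$, $q(n)\le An^{-b}$.
3. In $\mathsf{Exp}(b)$, $q(n)\le A\exp(-cn^{\min\{b,1/2\}})$.
4. For every law, $\mathbb P(\lambda(t)\ge n)\le2m^5q_0(\lfloor n/(4m^3)\rfloor)$.

### 6.3 Main results

**Theorem 2 (Upper bound for FedAWE).** Suppose that $0<H\le\sqrt T$ and

$$q(n)\le A\exp\big(-H\sqrt{n/T}\big)\qquad(0\le n\le T).\tag{5}$$

Then FedAWE with $\gamma=cH/(LT)$ has $\mathcal E_T\le C/H$. The constants $c,C>0$ depend only on $A$ and the fixed parameters.

**Corollary 1 (Tight rates).** Fix the parameters, with $\sigma>0$ and $\delta\le1/2$. Take the supremum of $\mathcal E_T$ over instances and over laws in one class. Then take the infimum over FedAWE's learning rates $\eta_l\le1/(sL)$ and $\eta_g>0$. For large $T$, the result has the order given in the table of Section 1, uniformly in $2\le k\le T$. The same holds for the infimum over all local echo methods with $\kappa=0$.

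Thus FedAWE's echo has the best order among local rules. For moderately weak dependence, the loss in $\mathcal E_T$ comes from rare schedules:

**Corollary 2 (Typical schedules).** Suppose $q_0(n)\le An^{-b}$ with fixed $A$ and $b>1$. For FedAWE with $\gamma=\gamma_0/\sqrt T$, the sequence $\sqrt T R_T$ is bounded in probability.

With Proposition 1, this locates the transition for FedAWE in Example 1 at $b=1$. Pausing the clock controls the rare schedules as well.

**Theorem 3 (Paused clock).** Suppose $q_0(n)\le An^{-b}$ with $b>1$. There are $K=K(m,A,b)$ and a universal $c>0$ such that, whenever $\gamma\le c/(LK\sqrt{1+\beta^2})$, Algorithm 1 satisfies

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac\Delta{\gamma T}+\frac{\gamma L\sigma^2\bar\tau}{sm}+\gamma^2L^2K^2\Big(\zeta^2+\frac{\sigma^2}s\Big).\tag{6}$$

In $\mathsf{Ind}(2)$, suitable $K$ and $\gamma$ give error $O(\sqrt{\log T/T})$ for fixed parameters.

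The hypothesis of (6) involves only consecutive rounds. It permits correlated clients and rounds with zero availability probability.

In $\mathsf{Ind}(4)$ with $\sigma>0$, Lemma 3 lets us take $\gamma=\sqrt{s\delta m\Delta/(L\sigma^2T)}$ for large $T$. This gives

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{s\delta mT}}+O(1/T),$$

where only the last term hides fixed parameters. This is linear speedup in $s$ and $\delta m$. On the same class, every local echo method with fixed $\kappa$ has worst-case error $\Omega(1/\log T)$ when $\delta\le1/2$.

## 7 Conclusion

FedAWE's $T^{-1/2}$ guarantee in expectation needs independence of order $\sqrt T/\log T$. Among the mixing rates $e^{-n^b}$, it needs $b\ge1/2$. No local echo rule with fixed $\kappa$ relaxes these requirements. A server that pauses the echo clock needs only four-wise independence. It remains open to find the optimal dependence on $m$ in these statements.

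# Appendices

## A Limitations

1. Corollary 1 is tight in $T$ and $k$, not in the fixed parameters. Step sizes are tuned to the class, since the law is unknown.
2. The function in Theorem 1 depends on the method, and its dimension may grow with $T$. For FedSWE with $\kappa>0$ we prove lower bounds only.
3. In $\mathsf{Ind}(4)$, our choice of $K$ is a large polynomial in $m$ and $1/\delta$. We do not claim that Algorithm 1 is practical with this choice.

## B Exponential Backoff (Proposition 1)

An episode has length $2^{V+1}-1$, which exceeds $u$ with probability $O(u^{-1-b})$. Its mean is finite, and length one has positive probability. The probability that an episode ends in round $t$ is therefore positive for every $t$, and by the renewal theorem it has a positive limit. Client $m$ is active whenever an episode ends, so its availability probabilities are bounded away from zero.

A union bound over the start of the current episode bounds the probability of $n$ consecutive absences by $\sum_{u\ge n}O(u^{-1-b})=O(n^{-b})$.

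Put $\omega=1/(m+\kappa)$ and $h=\gamma(m-1)/(m-1+\kappa)$, and take $T$ large. All models agree after client $m$ participates. Across a gap of $g$ rounds, this common model is multiplied by

$$\mu(g)=(1-\omega)(1-h)^g+\omega(1-\gamma g)\le1-\omega\gamma g,$$

and independent Gaussian noise is added. Let $r_0=\frac12\log_2T+O(1)$ be the least integer with $\omega\gamma2^{r_0}\ge2$. Then $|\mu(2^{r_0+j})|\ge2^j$ for $j\ge0$.

Fix $0<\varepsilon<1/2$ and let $n=\lfloor\varepsilon\log_2T\rfloor$. An episode reaches depth $r_0+n$ with probability $\Theta(T^{-(1+b)(1/2+\varepsilon)})$, and doing so takes $o(T)$ rounds.

Condition on a schedule in which such an episode starts before round $T/2$. Before its gap of length $2^{r_0}$, the common model has variance at least $\omega^2\gamma^2\sigma^2$, from the latest sample of client 1. After its gap of length $2^{r_0+n}$, the model is Gaussian with variance at least

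$$\omega^2\gamma^2\sigma^2\,2^{n(n+1)}=T^{\varepsilon^2\log_2T-O(1)}.$$

Applying this to the first episode proves part 1.

For part 2, choose $\varepsilon$ with $(1+b)(1/2+\varepsilon)<1$. By the law of large numbers, the first $c'T$ episodes end before round $T/2$ with probability tending to one, for some $c'>0$. With probability tending to one, one of them reaches depth $r_0+n$. Finally, a Gaussian of variance $S^2$ has absolute value below $S/T$ with probability at most $1/T$. ∎

## C Lower Bound (Theorem 1)

Put $\omega=1/(m+\kappa)\le1/2$. Rescaling the variable, the objective and the step sizes preserves Definition 1 and the ratio $\mathcal E_T/(L\Delta)$. We may therefore assume that

$$x^0=0,\qquad\Delta=50,\qquad L=C_0/\omega^2,$$

for a universal $C_0\ge4$ chosen below. In particular $\eta_ls\le1/4$.

Let $a_t$ be the multiplier in round $t$ of a client that has never been absent, and put $h_t=(m-1)a_t/(m-1+\kappa)$. Let $\bar g(x)$ be the mean gradient along $s$ local steps from $x$.

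Suppose clients $1,\dots,m-1$ are always active. If client $m$ is absent, then $x^{t+1}=x^t-h_t\bar g(x^t)$. If it is active, then

$$x^{t+1}=(1-\omega)\big(x^t-h_t\bar g(x^t)\big)+\omega\big(x_m^t-a_m^t\bar g(x_m^t)\big).\tag{7}$$

### C.1 Phases

Divide rounds $0,\dots,T-2$ greedily into phases. Within a phase, let $S_n$ be the sum of its first $n$ values of $h_t$, with $S_0=0$. End the phase at the first $n\ge1$ with

$$S_n\ge\min\{40,\ 4(S_{n-1}+1)\}.$$

Let $N$ be the number of complete phases. Since $S_{n-1}<40$ in each of them,

$$\Sigma:=\sum_{t=0}^{T-2}\min\{h_t,1\}\le41(N+1).\tag{8}$$

### C.2 Few phases force slow progress

Suppose all clients are always active. The step size in round $t$ is then $\bar h_t=ma_t/(m+\kappa)\le2h_t$. Put

$$g^2=\frac1{3(N+1)},\qquad y_t=g\sum_{u<t}\bar h_u,\qquad\mathcal Q=\bigcup_{t<T}[y_t,\ y_t+g/4].$$

Define $F$ on $\mathbb R$ by $F'(x)=-\max\{0,\ g-\operatorname{dist}(x,\mathcal Q)\}$. This derivative is 1-Lipschitz. Its support has measure at most

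$$3g+\sum_{t\le T-2}\min\{g\bar h_t,3g\}\le3g(1+\Sigma).$$

By (8), $F(0)-F^\star\le3g^2(1+\Sigma)\le50$. By induction, every query lies in $\mathcal Q$ and $\bar x^t=y_t$. Hence

$$\mathcal E_T=\frac1{3(N+1)}.\tag{9}$$

### C.3 Many phases force growth

Let $\mathcal A^*$ be the schedule in which client $m$ is active exactly in the last round of each complete phase, and the other clients are always active. This determines all multipliers before we choose $F$.

**One phase.** Start all clients at $0\in\mathbb R^2$, and number the rounds of the phase $0,\dots,n-1$. We choose a function $Q$ with $\nabla Q(0)=(-1,0)$. Let $\mathcal Q\ni0$ be the set of points queried during the phase, and let $p$ be the common model after it. We claim that $Q$ can be chosen so that

$$\operatorname{dist}(p,\mathcal Q)\ge\rho:=\varepsilon\omega,\qquad\varepsilon=10^{-3}.\tag{10}$$

*Case 1: $S_n\ge4(S_{n-1}+1)$.* Take $Q(y)=-y_1$. Every query has $y_1\le S_{n-1}+1/4$. By (7), $p_1\ge S_n/2\ge2S_{n-1}+2$. This gives (10).

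*Case 2: otherwise.* Now $S_{t+1}<4(S_t+1)$ for all $t<n$, and $40\le S_n<164$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $|\varphi'|\le3$ that equals 1 on $[1,14]$ and vanishes outside $(1/2,15)$. Take

$$Q(y)=-y_1-\varepsilon y_2\varphi(y_1).$$

We have $-\partial_2Q\in[0,\varepsilon]$, so every query has $0\le y_2\le41\varepsilon$. Consequently $|\partial_1Q+1|\le123\varepsilon^2$ at every query. Summing the steps shows that the queries of clients $1,\dots,m-1$ in round $t$ satisfy $|y_1-S_t|\le1/2$.

Let $y^*$ be the first bracket of (7) in the last round. The same estimate gives $|y_1^*-S_n|\le1/2$.

The first $S_t$ that is at least 2 is less than 12. So the rounds with $2\le S_t<13$ have total step size at least 1. In these rounds $\varphi=1$ at every query, and therefore $y_2^*\ge\varepsilon$.

Client $m$ repeats the queries of round 0, where the gradient is $(-1,0)$. It reports $(a,0)$ for some $a\ge0$. Thus

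$$p_1\ge(1-\omega)y_1^*\ge19,\qquad p_2=(1-\omega)y_2^*.$$

Queries from rounds with $S_t<16$ have $y_1\le16.5$. Once $S_t\ge16$, the second coordinate no longer moves, so all later queries have $y_2=y_2^*$. This proves (10).

**Joining the phases.** Apply the construction to phases $j=0,\dots,N-1$ in mutually orthogonal planes $E_j$ of $\mathbb R^{2N+2}$, obtaining $Q_j,\mathcal Q_j,p_j$. In the remaining plane $E_N$, take $Q_N(y)=-y_1$ and $\mathcal Q_N=\{0\}$. Extend each $Q_j$ to the whole space by orthogonal projection onto $E_j$.

Choose a smooth cutoff $\chi_j$ with values in $[0,1]$ that equals 1 near $\mathcal Q_j$ and is supported within distance $\rho/4$ of it. For example, multiply a mollified indicator in the plane $E_j$ by a radial bump in $E_j^\perp$. Its first two derivatives have operator norms $O(\rho^{-1})$ and $O(\rho^{-2})$, independently of the dimension.

All queries have coordinates in $[0,41]$. Hence $f_j=\chi_j\cdot(Q_j+50)$ is nonnegative, and $\|\nabla^2f_j\|\le C_0/\omega^2$ for a universal $C_0$. Define

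$$o_0=0,\qquad o_{j+1}=o_j+2^jp_j,\qquad F(x)=\sum_{j=0}^N4^jf_j\Big(\frac{x-o_j}{2^j}\Big).$$

The summands have disjoint supports. To see this, let $j<l$ and project onto $E_{l-1}$. The set $o_l+2^l\mathcal Q_l$ projects to the point $2^{l-1}p_{l-1}$. The set $o_j+2^j\mathcal Q_j$ projects into $2^{l-1}\mathcal Q_{l-1}$. By (10), the two sets are at distance at least $2^{l-1}\rho$, which exceeds $(2^j+2^l)\rho/4$.

It follows that $F$ is $L$-smooth, $F\ge0$ and $F(0)=50$. Near $o_j+2^j\mathcal Q_j$, a gradient step on $F$ is a gradient step of the same size on $Q_j$ in the variable $(x-o_j)/2^j$. By induction, all clients start phase $j$ at $o_j$. They all hold $o_N$ at some time $t\le T-1$, and $\|\nabla F(o_N)\|=2^N$. Therefore

$$\mathcal E_T\ge\mathbb P(\mathcal A=\mathcal A^*)\,\frac{4^N}T.\tag{11}$$

### C.4 The availability laws

For $\mathsf{Ind}(k)$, take a field of characteristic two whose size lies in $[T,2T)$. Draw a uniformly random polynomial of degree less than $k$. Evaluate it at $T$ distinct points and keep one binary coordinate of each value. The resulting bits are uniform and $k$-wise independent.

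Add these bits modulo 2 to the availability pattern of client $m$ in $\mathcal A^*$. The resulting law lies in $\mathsf{Ind}(k)$. The zero polynomial gives $\mathcal A^*$ probability at least $\pi=(2T)^{-k}$.

For the mixing classes, use $\mathcal A^*$ with probability $\pi$ and full availability otherwise. Then $\alpha(n)\le\pi$ for $n<T$, and $\alpha(n)=0$ for $n\ge T$. Take $\pi=\frac12T^{-b}$ for $\mathsf{Poly}(b)$ and $\pi=\frac12e^{-T^b}$ for $\mathsf{Exp}(b)$.

In each case $\log(T/\pi)\lesssim\Lambda$. If $4^N\ge T/\pi$, then (11) gives $\mathcal E_T\ge1$. Otherwise $N+1\lesssim\Lambda$. Full availability belongs to every class, so (9) gives $\mathcal E_T\gtrsim1/\Lambda$. Since $L\Delta=50C_0/\omega^2$, the theorem follows. ∎

## D Descent Lemma (Lemma 2)

Drop the index $e$ from $D,G,r,u,v$. Write $[\![Y]\!]=(\mathbb E_e\|Y\|_m^2)^{1/2}$.

**Local steps.** Decompose $g_i^t=\nabla F_i(x_i^t)+\epsilon_i^t+n_i^t$, where $n_i^t$ is the mean of the $s$ sampling errors. Given the past, the $n_i^t$ are independent across clients and centered, with second moments at most $\bar\sigma^2$.

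Let $\varrho$ be the largest $[\![\cdot]\!]$-distance from $x_i^t$ to one of its local iterates. Since $\eta_ls\le\gamma$, smoothness gives $\varrho\le\gamma([\![\nabla F_i(x_i^t)]\!]+\varrho+\bar\sigma)$. Hence

$$[\![\epsilon_i^t]\!]\le\varrho\le2\gamma\big([\![\nabla F_i(x_i^t)]\!]+\bar\sigma\big).\tag{12}$$

**The recursion.** Let $c_t=\theta_t-\theta_{t-1}$, and let $\Gamma^t$ have columns $\nabla F_i(x_i^t)$. Let $\Xi^t$ and $\mathcal N^t$ have columns $w_i^t\epsilon_i^t$ and $w_i^tn_i^t$ for active $i$, and zero columns otherwise. Checking active and inactive clients separately gives

$$Z^{t+1}=\big(Z^t-\gamma c_t\Gamma^t-\gamma\Xi^t-\gamma\mathcal N^t\big)W^t.\tag{13}$$

Assumptions 1 and 3 give $[\![\Gamma^t]\!]\le G+r$. If $e\ge1$, every client was active in the preceding epoch. So in all cases each client's multipliers $\gamma w_i^t$ sum to at most $u$ over $I_e$, and

$$[\![X^t-Z^t]\!]\le u(G+r)\qquad(t_e\le t\le t_{e+1}).\tag{14}$$

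At the end of a complete epoch, (14) holds with $v$ in place of $u$.

**Proof of (2).** Unroll (13) from $t_e$. Each $W^t$ is a contraction, so the three accumulated terms are bounded as follows.

- The gradient terms contribute at most $v(G+r)$.
- The noise terms are orthogonal across rounds and contribute at most $u\bar\sigma$.
- By (12), each drift term contributes at most $4\gamma u(G+r)$. After the clock pauses, each client has a nonzero weight at most once. Since $K\ge m$, at most $2v/\gamma$ rounds have a nonzero drift term. The total is at most $8uv(G+r)$.

The accumulated terms thus have norm at most $2v(G+r)+u\bar\sigma$. With (14), this gives $r\le D+4u(G+r)$, and so

$$r\le2D+8uG,\qquad G+r\le2(G+D).\tag{15}$$

For a complete epoch, Lemma 1 now yields

$$(\mathbb E_eD_{e+1}^2)^{1/2}\le\tfrac12D+3v(G+r)+u\bar\sigma\le0.6D+6vG+u\bar\sigma.$$

Squaring and applying Young's inequality gives (2). For the last epoch, (2) holds by convention.

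**Proof of (1).** Averaging the columns of (13) gives

$$z_{e+1}-z_e=-v\nabla F(z_e)+y+y'.$$

Here $y'$ is centered with $[\![y']\!]^2\le\nu_e$. By (15),

$$[\![y]\!]\le vr+8uv(G+r)\lesssim v(D+uG).$$

Smoothness and Young's inequality give

$$\mathbb E_eF(z_{e+1})\le F(z_e)-\tfrac v2\|\nabla F(z_e)\|^2+Cv(D^2+u^2G^2)+2\nu_e.$$

Also $\mathbb E_eP_e\le\frac v4(\|\nabla F(z_e)\|^2+r^2)$. Adding the two bounds and using (15) proves (1).

**Proof of (3).** Put $\varrho_i^t=[\![x_i^t-z_e]\!]+2\sqrt m\,G$. By (12), $[\![g_i^t]\!]\le2\varrho_i^t$. Passing from a client's model to its report therefore multiplies this quantity by at most $e^{2\gamma w_i^t}$.

Let $\theta^*$ be the clock value just before epoch $e-1$, with $\theta^*=0$ if $e=0$. Averaging preserves a common upper bound, so induction on $t$ gives

$$\varrho_i^t\le3\sqrt m\,(G+D)\exp\big(2\gamma(\theta_{\tau_i(t)}-\theta^*)\big).$$

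The exponent is at most $2u$, which proves (3). ∎

## E Intermediate Results

### E.1 Mixing in an epoch (Lemma 1)

Connectivity forces every client to be active in each sweep. Let $y\ne0$ have zero sum and range $S$ at the start of a sweep. Then $\|y\|^2\le mS^2/4$, and the sorted coordinates have a gap of at least $S/m$.

Consider the first active set that contains clients from both sides of this gap. Until that round the gap cannot shrink. That round therefore reduces $\|y\|^2$ by at least $S^2/(2m^2)\ge2\|y\|^2/m^3$. No round increases the norm. After $m^3$ sweeps, the squared norm has been multiplied by at most $e^{-2}<1/4$. ∎

### E.2 Arbitrary schedules (Proposition 2)

Constants here may depend on the fixed parameters. Let $\Phi_e=1+F(z_e)-F^\star+D_e^2$, and choose $c_1$ small.

If $u_e\le2c_1$, add (1) and (2). The descent term absorbs the part of $G_e^2$ that involves $\nabla F(z_e)$. Since $\nu_e\le u_e^2\bar\sigma^2$,

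$$\mathbb E_e[\Phi_{e+1}+P_e]\le\Phi_e+Cu_e^2.$$

Now let $u_e>2c_1$. Smoothness gives $\|\nabla F(z_e)\|^2\le2\Phi_e$, so $(G_e+D_e)^2\le C\Phi_e$. By (14), both $D_{e+1}$ and $\|z_{e+1}-z_e\|$ have root mean square at most $(1+2u_e)(G_e+r_e)$. Also $\mathbb E_eP_e\le v_e(G_e+r_e)^2$. Smoothness and (3) give

$$\mathbb E_e[\Phi_{e+1}+P_e]\le Ce^{Cu_e}\Phi_e\le e^{C'u_e}\Phi_e.$$

Iterating the two inequalities yields

$$\frac{\gamma T}8\mathbb E[R_T\mid\mathcal A]\le\Big(1+\Delta+C\sum_{u_e\le2c_1}u_e^2\Big)\exp\Big(C'\sum_{u_e>2c_1}u_e\Big).$$

The first sum is at most $4\min\{\sum_ev_e,\sum_ev_e^2\}$. In the second, charge $u_e$ to the longer of epochs $e-1$ and $e$. That epoch is longer than $c_1/\gamma$ and is charged at most twice. So the second sum is at most $4\gamma B$. ∎

### E.3 Outage statistics (Lemma 3)

**Part 1.** The number of meetings of a pair in $n$ rounds has mean at least $\delta^2n$. For $2j\le k$, its $2j$-th central moment is the same as under full independence. Integrating Hoeffding's inequality bounds this moment by $2\,j!\,(n/2)^j\le(jn)^j$. Markov's inequality gives the bound on $q$.

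If $k\ge4$, the number of activations of one client in $n$ rounds has mean $\mu\ge\delta n$ and fourth central moment at most $3\mu^2+\mu$. It is zero with probability at most $\min\{1,4/(\delta n)^2\}$. Summing over $n\ge0$ gives $\bar\tau\le1+4/\delta$.

**Parts 2 and 3.** Choosing $j$ evenly spaced members of a set of $n$ rounds gives

$$q(n)\le(1-\delta^2)^j+j\alpha(\lfloor n/j\rfloor).$$

So $q(n)\to0$ uniformly over the class and over $T\ge n$. Discarding the middle third of a set gives

$$q(3n)\le q(n)^2+\alpha(n).\tag{16}$$

Since $q$ is nonincreasing, it suffices to prove the bounds along $n_l=3^ln_0$ for a constant $n_0$.

In $\mathsf{Poly}(b)$, choose $n_0$ with $q(n_0)\le3^{-b}/2$. By (16), $y_l=n_l^bq(n_l)$ satisfies $y_{l+1}\le y_l/2+3^b$. Hence it is bounded.

In $\mathsf{Exp}(b)$ we may assume $b\le1/2$. Choose $n_0$ with $q(n_0)\le1/4$ and $e^{-n_0^b/2}\le1/4$. Then choose $0<c\le1/4$ with $e^{-cn_0^b}\ge1/2$. The bound $q(n)\le\frac12e^{-cn^b}$ holds at $n_0$. If it holds at $n=n_l$, then

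$$q(3n)\le\tfrac14e^{-2cn^b}+\tfrac14e^{-n^b/2}\le\tfrac12e^{-c(3n)^b},$$

because $3^b<2$.

**Part 4.** Call an interval of rounds *good* if every pair meets in it. A good interval contains the end of a sweep. An epoch therefore contains at most $m^3$ disjoint good intervals.

If $\lambda(t)\ge n$, the epoch contains the $\lfloor n/2\rfloor$ rounds starting at $t$ or those ending at $t$. Each of these two ranges contains $m^3+1$ fixed disjoint intervals of length $\lfloor n/(4m^3)\rfloor$, so one of those intervals is not good. A union bound over the two ranges, the intervals and the pairs proves the claim. ∎

## F Convergence Rates

We again take $L=1$. Lemma 3(4) gives

$$\mathbb E\sum_e|I_e|^2=\sum_t\mathbb E\lambda(t),\qquad\mathbb E\lambda(t)\le8m^8\sum_{n=0}^Tq_0(n).\tag{17}$$

### F.1 Upper bound for FedAWE (Theorem 2)

Put $\gamma=cH/T$. The constants below do not depend on the small constant $c$. By (4),

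$$\gamma T\,\mathcal E_T\le C\Big(1+\gamma^2\,\mathbb E\sum_e|I_e|^2\Big)+C(1+\gamma T)\,\mathbb E\big[e^{C\gamma B}\mathbf 1_{B>0}\big].\tag{18}$$

Condition (5) gives $\sum_nq_0(n)\le3AT/H^2$. By (17), the first term of (18) is bounded.

For the second term, cut time into consecutive windows of length $h=\lfloor c_1/(4m^3\gamma)\rfloor$. We have $h\ge1$ when $c$ is small. The number $M=T/h$ lies between two constant multiples of $\gamma T$.

An epoch of length $\ell>c_1/\gamma$ contains at least $\ell/h-2$ full windows, and at most $m^3$ of them are good. So at least $\ell/(2h)$ are not good. Let $a$ be the largest number of windows in which a single pair fails to meet. Then $B\le m^2ha$, and hence $\gamma B\le Ca$. A union bound gives

$$\mathbb E\big[e^{C\gamma B}\mathbf 1_{B>0}\big]\le m^2\sum_{1\le a\le M}\binom{\lfloor M\rfloor}a e^{C'a}q(ah).$$

For $1\le a\le M$ we have

$$\binom{\lfloor M\rfloor}a e^{C'a}\le\Big(\frac{e^{C'+1}M}a\Big)^a\le e^{C''\sqrt{aM}},\qquad q(ah)\le A\,e^{-(H/M)\sqrt{aM}}.$$

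Since $M\le CcH$, a small $c$ makes $H/M\ge C''+1$. The second term of (18) is then at most $C(1+M)Me^{-\sqrt M}$, which is bounded. Thus $\mathcal E_T\le C/(\gamma T)$. ∎

### F.2 Tight rates (Corollary 1)

**Upper bounds.** We verify (5). Bounded values of $n$ can be absorbed into $A$, because $H\sqrt{n/T}\le\sqrt n$. We use that $\log n/\sqrt n$ decreases for $n\ge8$.

In $\mathsf{Ind}(k)$, apply Lemma 3(1) with $j=\min\{\lfloor k/2\rfloor,\lfloor\sqrt n\rfloor\}$. For $n\ge\delta^{-16}$,

$$q(n)\le n^{-j/4}\le\exp\big(-\tfrac1{12}\min\{k\log n,\sqrt n\}\big).$$

So (5) holds with $H=\frac1{12}\min\{k\log T,\sqrt T\}$, and $A$ does not depend on $k$.

In $\mathsf{Poly}(b)$, take $H=\min\{b,1\}\log T$. In $\mathsf{Exp}(b)$, take $H=cT^{\min\{b,1/2\}}$. Theorem 2 gives the three upper bounds.

**Lower bounds.** Theorem 1 supplies all terms except $T^{-1/2}$. For that term we use the following result of [15]. If $\epsilon\le c\sqrt{L\Delta}$, any randomized algorithm needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients to guarantee $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ for all $L$-smooth functions with gap $\Delta$ and gradient variance $\sigma^2$, in sufficiently high dimension.

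With identical clients and full availability, a local echo method that outputs a random $\bar x^t$ is such an algorithm. It makes $msT$ queries, so $\mathcal E_T=\Omega(T^{-1/2})$ in the worst case. ∎

### F.3 Typical schedules (Corollary 2)

Use the windows of F.1. Both $h$ and $M$ are now of order $\sqrt T$. Hence

$$\mathbb P(B>0)\le m^2Mq_0(h)=O(T^{(1-b)/2})\to0.$$

Since $\sum_nq_0(n)$ is bounded, (4) and (17) give $\mathbb E[R_T\mathbf 1_{B=0}]=O(T^{-1/2})$. Markov's inequality completes the proof. ∎

### F.4 Paused clock (Theorem 3)

First condition on the schedule. We have $u_e\le2\gamma K\le1/60$, so (1) and (2) hold in every epoch. Summing (2), with $D_0=0$ and $\bar\sigma\le G_e$, gives

$$\sum_e\mathbb ED_e^2\lesssim\sum_ev_e^2\,\mathbb EG_e^2\le\gamma K\sum_ev_e\mathbb EG_e^2.$$

The terms $Cv_e(D_e^2+u_e^2G_e^2)$ in (1) therefore sum, in expectation, to $O(\gamma^2K^2)\sum_ev_e\mathbb EG_e^2$. By the step-size condition, the descent terms absorb the part that involves $\nabla F(z_e)$.

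Let $T_\circ$ be the number of ticks. Summing (1) and dividing by $\gamma T_\circ$ gives

$$\mathbb E\big[\|\nabla F(\hat x)\|^2\mid\mathcal A\big]\lesssim\frac\Delta{\gamma T_\circ}+\frac{\gamma\bar\sigma^2}mU+\gamma^2K^2(\zeta^2+\bar\sigma^2),\qquad U=\frac1{mT_\circ}\sum_t\sum_{i\in\mathcal A^t}(w_i^t)^2.\tag{19}$$

By Lemma 3(4) and $b>1$, we can choose $K=K(m,A,b)\ge m$ such that, for all $t$,

$$\mathbb E\lambda(t)\le K,\qquad K\,\mathbb P(\lambda(t)>K)\le1.$$

**The first term.** By Cauchy–Schwarz,

$$\frac T{T_\circ}\le\frac1T\sum_e\frac{|I_e|^2}{\min\{|I_e|,K\}}\le1+\frac1{KT}\sum_e|I_e|^2.$$

Hence $\mathbb E[1/T_\circ]\le2/T$.

**The second term.** Each weight is at most $2K$, and each client's weights sum to at most $T_\circ$. So $U\le2K$ always.

We also have $w_i^t\le t-\tau_i(t)$. Applying $g^2\le2(1+\dots+g)$ to each gap $g$ gives

$$\sum_{t:\,i\in\mathcal A^t}(w_i^t)^2\le2\sum_{t<T}(t-\tau_i(t)).$$

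The event $T_\circ\ge T/2$ thus contributes at most $4\bar\tau$ to $\mathbb EU$. Every round that is not a tick has $\lambda(t)>K$, so Markov's inequality gives $\mathbb P(T_\circ<T/2)\le2/K$. Therefore $\mathbb EU\le4\bar\tau+4\le8\bar\tau$. Taking expectations in (19) and restoring $L$ proves (6).

**Pairwise independence.** In $\mathsf{Ind}(2)$, Lemma 3(1) and (17) give $\mathbb E\lambda(t)\le K$ for some $K=\Theta(\log T)$. The bound on $\mathbb E[1/T_\circ]$ still holds. Use $U\le2K$ in (19) and take $\gamma=(KT)^{-1/2}$, which is admissible for large $T$. The error is $O(\sqrt{\log T/T})$. ∎
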